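# Policy Gradient for Concave Scalarized Multi-Objective Reinforcement Learning Can Take Doubly Exponential Time

Claude

*Autonomous unpublished manuscript*

## Abstract

Bai, Agarwal and Aggarwal give a bound of $O\big(\frac{M^4\sigma^2}{(1-\gamma)^8\epsilon^4}\big)$ trajectories for maximizing a concave function of $M$ returns by policy gradient. They assume a uniformly positive definite Fisher matrix. We show that without this assumption the dependence on $M$ can be doubly exponential. Consider any $\alpha$-fair utility, any fixed discount factor, a softmax policy started at the uniform policy, and states drawn independently of the actions. With one objective, polynomially many gradient steps suffice. We construct an instance with four actions and $\mathrm{poly}(M)$ states that satisfies all the other assumptions with zero approximation error. On it, their algorithm needs $2^{2^{\Omega(M)}}$ iterations to reach accuracy $1/\mathrm{poly}(M)$, whatever the batch sizes. With exact gradients and many actions, two objectives and two states already force doubly exponential time, and neither number can be reduced.

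## 1. Introduction

Standard reinforcement learning (RL) maximizes one expected return. When several users share a resource, it is more natural to maximize a concave function $f(J_1^\pi,\dots,J_M^\pi)$ of their returns. The usual choices are the $\alpha$-fair utilities

$$f(\boldsymbol J)=\sum_{m=1}^M\phi(J_m),\qquad \phi'(x)=x^{-\alpha},\qquad \alpha>0. \tag{1}$$

Bai, Agarwal and Aggarwal (2022) motivate the problem with $\alpha=1$ and $\alpha=2$, and give a model-free policy gradient algorithm with a polynomial sample bound. Their bound also contains an approximation error, which vanishes for the tabular softmax policy, and their experiments use softmax policies. However, tabular softmax violates their assumption that the Fisher matrix is uniformly positive definite.

One might hope to remove this assumption at a polynomial price, at least when the actions do not affect the states, as in scheduling over independently fading channels. Such problems involve no exploration and no delayed reward, and with one objective the hope is justified. We show that it fails for concave scalarization. Our contributions are as follows.

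- For every fixed $\gamma$ and $\alpha$, the algorithm can need $n^{2^{\Omega(M)}}$ iterations on an instance whose size and inverse accuracy are $n^{O(1)}$ (Theorem 1). This holds for the sampled estimator with all batch sizes, and for exact gradients.
- With exact gradients, two objectives and two states can force $n^{1.9^n}$ iterations, with $n^{O(1)}$ actions and accuracy $n^{-10}$ (Theorem 2).
- The second example is minimal. One objective allows polynomial time, and one state allows singly exponential time (Proposition 1).

Both examples use the same effect. Concavity holds two actions of a state in a tie. If the tie lasts for time $T$ and then breaks, the winning action becomes so dominant that replacing it takes time about $T^2$. Meanwhile another state is held in a tie, and the effect repeats.

## 2. Related Work

| Work | Objective | Gradient | Setting | Bound |
|---|---|---|---|---|
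| Bai et al. (2022) | Concave | Sampled | Fisher non-degenerate | $O(M^4\sigma^2/\epsilon^4)$ trajectories |
| Ganesh and Aggarwal (2026) | Concave | Sampled, natural | Fisher non-degenerate | $\tilde O(\epsilon^{-2})$ samples |
| Mei et al. (2020a) | Standard | Exact | Softmax, one state | $O(\lvert\mathcal A\rvert^2/\epsilon)$ steps |
| Li et al. (2021) | Standard | Exact | Softmax | At least $\lvert\mathcal S\rvert^{2^{\Omega(1/(1-\gamma))}}$ steps |
| **Theorem 1** | $\alpha$-fair | Sampled or exact | Softmax, fixed $\gamma$ | At least $n^{2^{\Omega(M)}}$ steps |
| **Theorem 2** | $\alpha$-fair, $M=2$ | Exact | Softmax, two states | At least $n^{1.9^n}$ steps |

**Upper Bounds with Concave Objectives:** Ganesh and Aggarwal (2026) improve the dependence on $\epsilon$ and keep the Fisher assumption. Zhang et al. (2020, 2021), Barakat et al. (2023) and Guidobene et al. (2025) instead assume that the map from parameters to occupancy measures or returns has a Lipschitz inverse, at least locally.

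**Lower Bounds for Softmax Policy Gradient:** Mei et al. (2020b) exhibit long plateaus after a poor initialization. The closest work is Li et al. (2021), who start from the uniform policy. Their bound concerns exact gradients and comes from delayed rewards, so it is polynomial in $|\mathcal S|$ for each fixed $\gamma$. Ours hold at every fixed $\gamma$, with uncontrolled transitions. Our first construction borrows three of their devices: a chain with superlinearly growing delays, an intermediate action that attracts the policy, and replicated states that slow down the start.

**Other Borrowed Ideas:** The quadratic that couples our chain is a version of that of Nesterov (2004). Conservation of the sum of the logits and the variable $e^{-\theta}$ appear in Lattimore (2026). The latter also reflects the correspondence between reparameterization and mirror descent (Amid and Warmuth, 2020). Lattimore further shows, in a diffusion model, that noise can break near-ties between actions. What is new here is the use of concavity to sustain ties, and thereby to square the waiting time repeatedly, even under sampling noise.

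## 3. Formulation

We consider finite discounted Markov decision processes (MDPs) with *independent states*: the initial state and every next state have law $\rho$, whatever the action. The rewards $r_m(s,a)$ lie in $[\frac14,\frac34]$. Thus

$$J_m^\pi=\frac1{1-\gamma}\,\mathbf E_{s\sim\rho,\,a\sim\pi(\cdot|s)}[r_m(s,a)].$$

The utility is (1), and $\mathrm{gap}(\pi)=\max_{\pi'}f(\boldsymbol J^{\pi'})-f(\boldsymbol J^\pi)$. The policy is $\pi_\theta(a|s)\propto e^{\theta_{s,a}}$, with $\theta^0=0$. We write $\pi^k=\pi_{\theta^k}$.

**Algorithm 1** (Bai et al., 2022). At iteration $k$, sample $N_2$ trajectories of length $H$, and let $\hat J_m$ be their average discounted return for objective $m$. Set $R(s,a)=\sum_m\phi'(\hat J_m)r_m(s,a)$. For each of $N_1$ fresh trajectories compute

$$g=\sum_{t<H}\nabla_\theta\log\pi^k(a_t|s_t)\sum_{t'<H}\gamma^{t'}R(s_{t'},a_{t'}). \tag{2}$$

Add $\eta$ times the average of these vectors to $\theta^k$.

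Everything below also holds if the inner sum starts at $t'=t$. The pairs $(s_t,a_t)$ are independent and the score has mean zero. Hence, with $h=\sum_{t<H}\gamma^t$,

$$\mathbf E[g_{s,a}\mid\theta^k,\hat{\boldsymbol J}]=h\rho(s)\pi^k(a|s)\Big(R(s,a)-\sum_{a'}\pi^k(a'|s)R(s,a')\Big). \tag{3}$$

The *exact gradient* is the right side of (3) with $h=1/(1-\gamma)$ and $\hat{\boldsymbol J}=\boldsymbol J^{\pi^k}$. In both cases the logits of each state always sum to zero.

Bai et al. bound the average gap over $K$ iterations by $\sqrt{\epsilon_{bias}}/(1-\gamma)+\epsilon$ under seven assumptions:

- (A1) The rewards lie in $[0,1]$.
- (A2) The score is bounded and Lipschitz.
- (A3) The function $f$ is concave.
- (A4) The partial derivatives of $f$ are Lipschitz on $[0,\frac1{1-\gamma}]^M$.
- (A5) The estimator with noiseless weights has variance at most $\sigma^2$.
- (A6) The Fisher matrix is at least $\mu_FI$ for all $\theta$, where $\mu_F>0$.
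- (A7) The transferred function approximation error is at most $\epsilon_{bias}$.

**Remark 1.** Our instances satisfy every assumption except (A6), with $\sigma=O(M)$, $\epsilon_{bias}=0$ and all other constants $O(1)$. See Appendix I.

Throughout, $\gamma\in(0,1)$ and $\alpha>0$ are fixed, and hidden constants depend only on them. The integer $n$ is at least a sufficiently large $n_0(\gamma,\alpha)$.

## 4. Policy Gradient on a Chain of Objectives

### 4.1 The Hard Instance

Let $11\le M\le n$, let $L=\lfloor(M-7)/4\rfloor$, and set

$$\tau=n^{-2},\quad \nu=n^{-3},\quad \Delta=n^{-6},\quad \delta=n^{-7},\quad \kappa=n^{-17}.$$

The actions are $1,2,3,4$. There are $L$ *links* $j=1,\dots,L$ and one *probe* $o$, each a state of probability $1/(2n)$. The remaining probability, which is at least $1/2$, is divided equally among $n^{66}$ *slow states*.

Define the following affine functions of the policy:

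$$y_j=\pi(4|j)+\nu\pi(3|j)\quad(1\le j\le L),\qquad y_0=\tau\tbinom{L+2}2,\qquad y_{L+1}=0,$$

$$b=\tau+16n^{-66}\sum_{s\text{ slow}}\pi(4|s),\qquad U=\Delta\sum_{j=1}^L\pi(3|j).$$

The $2L+3$ *signals* are

$$\begin{aligned}X_j&=y_{j-1}-y_j-(L+2-j)b&&(1\le j\le L+1),\\ Y_j&=10\big(\pi(1|j)-\pi(2|j)\big)&&(1\le j\le L),\\ W_a&=\pi(a|o)-\tfrac14&&(a=1,2).\end{aligned}$$

For a signal $X$, and for $X=U$, obtain $\tilde X(s,a)$ by replacing each $\pi(a'|s')$ with $\mathbf 1\{(s,a)=(s',a')\}/\rho(s')$. Then $X(\pi)=\mathbf E_{s\sim\rho,a\sim\pi}[\tilde X]$ and $|\tilde X|\le n^2$.

Each signal $X$ gives two objectives, with rewards $\frac12(1\pm\kappa\tilde X)$. One further objective has reward $\frac12(1+2\alpha\kappa^2\tilde U)$. Any remaining objectives have reward $\frac12$.

**Lemma 1.** There is a constant $\beta=\beta(\gamma,\alpha)>0$ such that every policy satisfies

$$\mathrm{gap}(\pi)\ge\beta\kappa^2(X_{L+1}^2-2n\Delta)\qquad\text{and}\qquad \mathrm{gap}(\pi)\ge\beta\kappa^2(W_1^2+W_2^2).$$

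### 4.2 Bounding the Error of the Update

Up to an affine rescaling, $f$ is close to $U-\frac12\sum_XX^2$, where the sum is over the signals. Fix a link $j$ and write $\pi_a=\pi(a|j)$. The derivatives of this quadratic with respect to $\pi_1,\dots,\pi_4$ are

$$q_1=-100(\pi_1-\pi_2),\qquad q_2=-q_1,\qquad q_3=\nu x_j+\Delta,\qquad q_4=x_j, \tag{4}$$

where

$$x_j=y_{j-1}-2y_j+y_{j+1}-b\in[-20,20].$$

Let $A_a=q_a-\sum_{a'}\pi_{a'}q_{a'}$, so that $|A_a|\le200$. Let $\xi_a=\theta^{k+1}_{j,a}-\theta^k_{j,a}$, and let $\mathbf E_k$ condition on the history before iteration $k$.

In the rest of this section, $\eta\le n$. Either the gradient is exact, or $H\le n$ and $N_1\ge\eta n^{62}$.

**Lemma 2.** There is a deterministic $\lambda=\Theta(\eta\kappa^2)$, the same for all links and iterations, such that $\lambda\le\delta$ and

$$|\mathbf E_k\xi_a-\lambda\pi_aA_a|\le\delta\lambda\pi_a,\qquad \mathbf E_k\big[\xi_a^2e^{2|\xi_a|/\delta^2}\big]\le\delta^3\lambda\pi_a. \tag{5}$$

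Define

$$u_a^k=e^{-\theta^k_{j,a}},\qquad Z_k=\sum_ae^{\theta^k_{j,a}},\qquad d_k=\frac\lambda{Z_k},\qquad c_k=1+\sum_{i<k}d_i.$$

We call $c_k$ the *clock* of the link. Note that $\pi_a=1/(Zu_a)$. Since the logits sum to zero, $u_1u_2u_3u_4=1$ and $Z\ge4$.

**Lemma 3.** Fix $K$. With probability at least $1-12\log_2(2+2\lambda K)\,e^{-1/(201\delta)}$,

$$\Big|u_a^k-1+\sum_{i<k}A_a^id_i\Big|\le12\delta c_k\qquad\text{for all }a\text{ and all }k\le K. \tag{6}$$

Call this event $\mathcal E$. On $\mathcal E$ we have $u_a^k\le201c_k$. Moreover, for any probability vectors $p,p'$ on the actions,

$$\Big|\langle p-p',u^k\rangle+\sum_{i<k}\langle p-p',q^i\rangle d_i\Big|\le24\delta c_k. \tag{7}$$

### 4.3 Each Link Squares the Waiting Time

Call an iteration *quiet* for link $j$ if $x_j\le-\tau/2$. During quiet iterations, actions 1 and 2 share the probability. Then $Z=O(c)$ most of the time, and the clock runs quickly.

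**Lemma 4.** Fix $T\le K$. Outside an event of probability at most $384\delta$, the following holds: if $\mathcal E$ occurs and all iterations $k<T$ are quiet, then $c_T^2\ge\lambda T/n$.

Action 4 can take over only after a period in which action 3 leads alone. In that period $Z=\Omega((\Delta c)^3)$, and the clock runs slowly.

**Lemma 5.** Let $T\le K$. Suppose that $\mathcal E$ occurs, all iterations $k<T$ are quiet, and $c_T\ge n^9$. Then $\pi_4^k\le\nu$ for $k=T$, and for every $k\in[T,K]$ with $\lambda k\le n^{-25}c_T^4$.

Lemmas 1–5 are proved in Appendices A–E.

## 5. Main Result

### 5.1 Lower Bound in the Number of Objectives

**Theorem 1.** Let $M\ge11$, $n\ge\max\{M,n_0\}$ and $L=\lfloor(M-7)/4\rfloor$. The MDP of Section 4.1 has four actions and at most $n^{67}$ states, each of probability at least $n^{-67}$. Run Algorithm 1 on it with any $0<\eta\le n$, $1\le H\le n$ and $N_1,N_2\ge1$.

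(a) If $N_1\ge\eta n^{62}$, or if exact gradients are used, then with probability at least $1-1/n$,

$$\mathrm{gap}(\pi^k)\ge n^{-39}\qquad\text{for all }k<n^{2^L}.$$

(b) For all batch sizes and all $1\le K\le n^{2^L}$,

$$\frac1K\sum_{k<K}\mathbf E[\mathrm{gap}(\pi^k)]\ge n^{-168}.$$

The proof is in Appendix F. The ranges of $\eta$ and $H$ contain the values prescribed by Bai et al., which are $\eta=O(1/M)$ and $H=O(\log(M/\epsilon))$. Taking $n=M$, accuracy $M^{-169}$ requires $2^{2^{\Omega(M)}}$ iterations, and hence at least that many trajectories.

**Remark 2.** The accuracy can be made constant. Take $n=M$ and repeat each objective $n^{168}$ times, giving $M'=n^{169}$ objectives. This multiplies $f$ and the estimator by $n^{168}$. For every $\eta\le1/M'$, the expected average gap then stays at least $1$ for $2^{2^{\Omega(M'^{1/169})}}$ iterations.

**Remark 3.** Part (a) needs no exact equality between rewards. Perturbing each reward by at most $n^{-42}$ changes the conditional mean of $\xi_a$ by $O(n^{-8})\lambda\pi_a$, and changes $f$ by $O(n^{-41})$. The proofs absorb both changes.

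### 5.2 Two Objectives and Two States

Here the action set may depend on the state, as in Li et al. (2021).

**Theorem 2.** For every $n\ge n_0$ there is an MDP with independent states that has two objectives, two states, at most $n^{102}$ actions, and the following property. With exact gradients and any $0<\eta\le n$,

$$\mathrm{gap}(\pi^k)\ge n^{-10}\qquad\text{for all }k<n^{1.9^n}.$$

The next result shows that both objectives and both states are needed. Its first part follows Mei et al. (2020a).

**Proposition 1.** Use exact gradients in the setting of Section 3, and let $\epsilon\le1$.

(a) If $M=1$, a small constant step size gives $\mathrm{gap}(\pi^k)=O(|\mathcal S||\mathcal A|^2/k)$. This includes standard RL, where $f(J)=J$.

(b) If $|\mathcal S|=1$, a step size $\eta=\Theta(\epsilon/M^2)$ reaches gap at most $\epsilon$ within $(2M/\epsilon)^{O(|\mathcal A|)}$ iterations.

The proofs are in Appendices G and H.

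## 6. Conclusion

The polynomial guarantee for concave scalarized policy gradient does not extend to tabular softmax policies, even for the standard fairness utilities and uncontrolled states. Larger batches and exact gradients do not help.

The results have several limitations. The polynomial exponents are large and have not been optimized. We treat constant step sizes up to $n$, and make no claim about natural, regularized or adaptive gradient methods. In our instances an action pays every user, whereas a scheduler serves one. It remains open whether Theorem 2 holds with sampled gradients, and whether doubly exponential time is the worst case.

## Appendix A. Proof for Lemma 1

Let $J_0=1/(2-2\gamma)$ and $\psi(x)=\int_0^x(1+y)^{-\alpha}dy$. Then

$$\phi(J_0(1+x))=\phi(J_0)+J_0^{1-\alpha}\psi(x).$$

We have $\psi(x)\le x$. We also have $\psi(x)+\psi(-x)\le-\alpha x^2$, because $\psi''(x)+\psi''(-x)\le-2\alpha$. With $\beta=\alpha J_0^{1-\alpha}$, it follows that

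$$f(\boldsymbol J^\pi)\le M\phi(J_0)+\beta\kappa^2\Big(2U-\sum_XX^2\Big).$$

Consider a policy that is uniform at the probe and avoids action 4 in the slow states. At link $j$, let it play action 4 with probability $\tau\binom{L+2-j}2$ and divide the rest equally between actions 1 and 2. All signals and $U$ vanish, so its utility is $M\phi(J_0)$. Since $U\le n\Delta$ always, the first bound follows.

For the second bound, make $\pi$ uniform at the probe. This sets $W_1=W_2=0$, changes no other signal and not $U$, and gains at least $\beta\kappa^2(W_1^2+W_2^2)$. ∎

## Appendix B. Proof for Lemma 2

The weights $\phi'(\hat J_m)$ are $\Theta(1)$, so the inner sum in (2) is $O(n)$. Coordinate $(s,a)$ of the score is $\mathbf 1\{s_t=s\}(\mathbf 1\{a_t=a\}-\pi(a|s))$. For $H\le n$, conditionally on $\hat{\boldsymbol J}$, this gives

$$\|g\|_1\le n^3,\qquad \mathbf E|g_{s,a}|\le n^3\pi(a|s),\qquad \mathbf Eg_{s,a}^2\le n^6\pi(a|s). \tag{8}$$

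These bounds hold for all batch sizes, and the first also holds for the exact gradient.

**The mean.** The objectives of a signal $X$ have $\hat J=\frac h2(1\pm\kappa\hat X)$, where $\mathbf E_k\hat X=X(\pi^k)$ and $|\hat X|\le n^2$. Using $(1+x)^{-\alpha}-(1-x)^{-\alpha}=-2\alpha x+O(|x|^3)$, we get

$$R(s,a)=R_0+\alpha\kappa^2(h/2)^{-\alpha}\Big[\tilde U(s,a)-\sum_X\hat X\tilde X(s,a)+O(\kappa^2n^9)\Big],$$

where $R_0$ does not depend on $(s,a)$. Put $\lambda=\eta\alpha\kappa^2h(h/2)^{-\alpha}=O(n^{-33})$.

The quantity $\rho(j)[\tilde U-\sum_XX(\pi^k)\tilde X](j,a)$ equals $q_a$ plus a term independent of $a$. So (3) gives $\mathbf E_k\xi_a=\lambda\pi_a(A_a+O(n^{-26}))$, which proves the first bound in (5). It also shows that $\mu=\mathbf E_k[\xi_a\mid\hat{\boldsymbol J}]$ satisfies $|\mu|\le n^5\lambda\pi_a$.

**The second moment.** Condition on $\hat{\boldsymbol J}$, and set

$$z=4/\delta^2,\qquad v=\mu^2+\eta^2n^6\pi_a/N_1=O(n^{-22})\lambda\pi_a.$$

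Then $z\eta n^3\le N_1$ and $z^2v\le1$. Independence, (8), and the inequality $e^y\le1+y+y^2$ for $|y|\le1$ give

$$\mathbf Ee^{\pm z\xi_a}\le\exp(\pm z\mu+z^2\eta^2n^6\pi_a/N_1).$$

Hence $\mathbf E\cosh(z\xi_a)\le e^{z^2v}\le1+2z^2v$. For exact gradients this holds with $v=\mu^2$.

For $y\ge0$ we have $\sinh y\ge ye^{y/2}/2$, so $y^2e^y\le2(\cosh2y-1)$. Taking $y=z|\xi_a|/2$ bounds the second expectation in (5) by $16v\le\delta^3\lambda\pi_a$. ∎

## Appendix C. Proof for Lemma 3

Fix an action and omit its index. Let $P=\delta^{-2}$. Write $e^{-\xi}-1=\zeta+\zeta'$, where $\zeta=e^{-\xi}-1$ if $\xi\ge-1$ and $\zeta=-\xi$ otherwise. Then

$$|\zeta|\le2|\xi|,\qquad|\zeta+\xi|\le\xi^2,\qquad0\le\zeta'\le e^{-P}\xi^2e^{2P|\xi|}.$$

For $|p|\le P$, Taylor's theorem gives $e^{p\zeta}\le1-p\xi+3P|p|\xi^2e^{2P|\xi|}$. By (5),

$$\mathbf E_ke^{p\zeta}\le\exp\big(\lambda\pi(-pA+4\delta|p|)\big).$$

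Fix a power of two $\ell\in[2,2+2\lambda K]$. Let $z=P/(201\ell)$ and $I_i=\mathbf 1\{c_{i+1}\le\ell,\ u^i\le201\ell\}$. The indicator $I_i$ is known before iteration $i$, and $\sum_iI_id_i\le\ell$. Taking $p=\pm zu^i$ and using $\lambda\pi u=d$ shows that

$$\exp\Big(z\sum_{i<k}I_i\big[\pm(u^i\zeta_i+A^id_i)-4\delta d_i\big]\Big)$$

is a nonnegative supermartingale for each sign. By the maximal inequality, outside probability $2e^{-z\delta\ell}=2e^{-1/(201\delta)}$,

$$\Big|\sum_{i<k}I_i(u^i\zeta_i+A^id_i)\Big|\le5\delta\ell\qquad\text{for all }k.$$

Also $\mathbf E\sum_iI_iu^i\zeta_i'\le e^{-P}\delta^3\ell$, so this sum is at most $\delta\ell$ outside probability $e^{-P}$. A union bound over the four actions and all $\ell$ gives the stated probability.

On the resulting event we prove (6) by induction on $k$. Choose $\ell\in[c_k,2c_k]$. The induction hypothesis gives $u^i\le201c_i\le201\ell$, and hence $I_i=1$, for all $i<k$. Since $u^k-1=\sum_{i<k}u^i(\zeta_i+\zeta'_i)$, the error in (6) is at most $6\delta\ell\le12\delta c_k$. ∎

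## Appendix D. Proof for Lemma 4

Write $p=\pi_1+\pi_2$, $D=\theta_{j,1}-\theta_{j,2}$ and $V=\cosh D$.

**Step 1: under the hypotheses, $p\ge1/4$ for all $k<T$.** If $c_k\le1+10^{-4}$, then (6) puts every $u_a$ in $[0.9,1.1]$, which suffices. Otherwise, note that quiet iterations have $q_3,q_4\le-\Delta$, while $q_1+q_2=0$. For $a=3,4$, (7) gives

$$u_a-\tfrac12(u_1+u_2)\ge\Delta(c_k-1)-24\delta c_k\ge0.$$

So action 1 or action 2 is a most likely action.

**Step 2: the tie persists.** Consider any iteration with $p\ge1/4$. By symmetry take $D\ge0$, so that $\pi_1\ge1/8$. From (4),

$$\pi_1A_1-\pi_2A_2=-(\pi_1-\pi_2)\big[400\pi_1\pi_2+100p(1-p)+\pi_3q_3+\pi_4q_4\big].$$

The bracket is at least $50\pi_2+5(1-p)\ge5(1-\pi_1)$, and $\pi_1-\pi_2\ge\frac14\tanh(D/2)$.

The increment of $D$ is $\Xi=-(2\xi_2+\xi_3+\xi_4)$. By (5) and $\sum_a\pi_aA_a=0$,

$$\mathbf E_k\Xi\le\lambda(1-\pi_1)\big[2\delta-\tfrac54\tanh(D/2)\big],\qquad \mathbf E_k[\Xi^2e^{|\Xi|}]\le16\delta^3\lambda(1-\pi_1).$$

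Now $\cosh(D+\Xi)\le V+\Xi\sinh D+\frac12V\Xi^2e^{|\Xi|}$ and $\sinh D\tanh(D/2)=V-1$. Therefore

$$\mathbf E_kV_{k+1}-V_k\le\lambda(1-\pi_1)\big[3\delta-(V_k-1)\big].$$

This is always at most $3\delta\lambda$. When $V_k\ge2$ it is at most $-\lambda/64$, because $(1-\pi_1)V_k\ge\pi_2e^D/2\ge1/16$.

Stop at time $T$ or at the first iteration with $p<1/4$, whichever comes first. Since $V\ge V_0=1$, the expected number of iterations before stopping with $V\ge2$ is at most $192\delta T$. Outside probability $384\delta$, there are at most $T/2$ of them.

**Step 3: the clock.** Under the hypotheses, at least $T/2$ iterations before $T$ thus have $p\ge1/4$ and $V<2$. At each of them,

$$Z_k\le4(u_1^{-1}+u_2^{-1})=8\cosh(D/2)\sqrt{u_3u_4}\le3216c_k.$$

So $c_{k+1}^2-c_k^2\ge2c_k\lambda/Z_k\ge\lambda/1608$. Summing gives $c_T^2\ge\lambda T/3216\ge\lambda T/n$. ∎

## Appendix E. Proof for Lemma 5

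**Step 1: $|u_1^k-u_2^k|\le100\delta c_k$ for all $k\le K$.** By (7), $u_1^k-u_2^k$ is within $24\delta c_k$ of $200\sum_{i<k}(\pi_1^i-\pi_2^i)d_i$. Suppose $u_1^k>u_2^k$, and take the last $i<k$ with $u_1^i\le u_2^i$. Term $i$ contributes at most $50\delta$, and the later terms are negative. Hence $u_1^k-u_2^k\le50\delta+48\delta c_k$. The other case is symmetric.

**Step 2: $u_4$ cannot be small together with $u_1$ or $u_2$.** By (4), $q_3=\nu q_4+\frac{1-\nu}2(q_1+q_2)+\Delta$ at every iteration. So (7) gives

$$\nu u_4+\tfrac{1-\nu}2(u_1+u_2)\ge\Delta(c_k-1)-24\delta c_k.$$

With Step 1, for $k\ge T$ we obtain

$$u_4^k\le\Delta c_k\quad\Longrightarrow\quad\min(u_1^k,u_2^k)\ge\Delta c_k/2. \tag{9}$$

**Step 3: the crossing.** Quietness and (7) give $u_4^T\ge\frac\tau2(c_T-1)-24\delta c_T\ge\Delta c_T$. Whenever $k\ge T$ and $u_4^k\ge\Delta c_k/2$, we have $\pi_4^k\le1/(2\Delta c_T)\le\nu$.

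Let $k_2\in(T,K]$ be the first iteration with $u_4<\Delta c/2$. If there is none, we are done. Let $k_1\in[T,k_2)$ be the last iteration with $u_4\ge\Delta c$, and put $G=c_{k_2}-c_{k_1}$. By (6),

$$\Delta c_{k_2}/2>\Delta(c_{k_2}-G)-200G-24\delta c_{k_2},$$

so $G\ge\Delta c_T/804$.

For $k_1<k<k_2$, (9) gives $Z_k\ge1/u_3=u_1u_2u_4\ge(\Delta c_T/2)^3$. Thus $G\le\delta+8\lambda k_2/(\Delta c_T)^3$. The two bounds on $G$ yield $\lambda k_2=\Omega(\Delta^4c_T^4)>n^{-25}c_T^4$. ∎

## Appendix F. Proof for Theorem 1

### F.1 Large Batches or Exact Gradients

Let $T_j=\lceil n^{27+2^j}/\lambda\rceil$ for $0\le j\le L$. For each link $j$, apply Lemma 3 with $K=T_L$, and Lemma 4 with $T=T_0$ and with $T=T_{j-1}$. The total failure probability is at most

$$O(L2^L\log n)\,e^{-n^7/201}+768L\delta\le1/n.$$

Assume that no failure occurs. We prove two statements, for all links $j$, by induction on $k$:

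1. If $k<T_{j-1}$, then iteration $k$ is quiet for link $j$.
2. If $T_0\le k<T_j$, then $y_j\le2\nu$ at iteration $k$.

Let $k<T_0$. By (8), $\|\theta^k\|_1\le\eta kn^3=O(n^{65})$. Each $\pi(4|s)$ is 1-Lipschitz in the $\ell_1$ norm of the logits of $s$. Its average over the $n^{66}$ slow states is therefore at least $\frac14-O(1/n)$. Hence $b\ge3$ and every $x_j\le-1$.

Now let $T_0\le k<T_j$, and set $T=\min(k,T_{j-1})$. All iterations before $T$ are quiet for link $j$, so Lemma 4 gives $c_T\ge c_{T_0}\ge n^{13}$. If $T<k$, then $T=T_{j-1}$, and Lemma 4 also gives

$$n^{-25}c_T^4\ge n^{-27}(\lambda T_{j-1})^2\ge n^{27+2^j}>\lambda k.$$

In either case Lemma 5 gives $\pi^k(4|j)\le\nu$. This proves statement 2 at iteration $k$.

If $T_0\le k<T_{j-1}$, then $j\ge2$. Statement 2 and $y_{L+1}=0$ give $y_{j-1},y_{j+1}\le2\nu$. Hence $x_j\le4\nu-\tau\le-\tau/2$, which completes the induction.

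For every $k<T_L$ we now have $X_{L+1}=y_L-b\le-\tau/2$. Lemma 1 gives

$$\mathrm{gap}(\pi^k)\ge\beta\kappa^2(\tau^2/4-2n\Delta)=\Omega(n^{-38}).$$

Since $T_L\ge n^{2^L}$, this proves (a). It also proves (b) when $N_1\ge\eta n^{62}$.

### F.2 Small Batches

Suppose $N_1<\eta n^{62}$. Then $\eta^2/N_1\ge(\eta/N_1)^2\ge n^{-124}$. Let $\omega_k=W_1^2+W_2^2$ at iteration $k$. Let $D_k=\theta^k_{o,1}-\theta^k_{o,2}$ and $\Xi=D_{k+1}-D_k$.

If $\omega_k\le1/64$, then $\pi^k(1|o)$ and $\pi^k(2|o)$ lie in $[\frac18,\frac38]$, and $D_k^2\le128\omega_k$. Also $|\Xi|\le n^4$ by (8). Whether or not both $\omega_k$ and $\omega_{k+1}$ are at most $1/64$, it follows that

$$\Xi^2\le64n^8(\omega_k+\omega_{k+1}). \tag{10}$$

Suppose $\omega_k\le1/64$. With probability at least $1/(32n)$, a trajectory starts with $(o,1)$ and never revisits $o$. On this event $g_{o,1}-g_{o,2}=\Omega(1)$. The $N_1$ trajectories are i.i.d. given $\hat{\boldsymbol J}$, so

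$$\mathbf E_k\Xi^2\ge\frac{\eta^2}{N_1}\mathbf E_k(g_{o,1}-g_{o,2})^2=\Omega(n^{-125}).$$

By (10), $\mathbf E_k[\omega_k+\omega_{k+1}]=\Omega(n^{-133})$. The same bound is trivial when $\omega_k>1/64$.

By Lemma 1, any two consecutive iterates have total expected gap $\Omega(n^{-167})$. This proves (b) for $K\ge2$. For $K=1$, apply Lemma 1 with $X_{L+1}(\pi^0)\le-2$. ∎

## Appendix G. Proof for Theorem 2

### G.1 The Instance

The states $s=1,2$ are equally likely. Actions carry integer labels $a\in[-4n,4n]$. State 1 has $B_1=1$ action for each odd label. State 2 has $B_2=n^{100}$ actions for each even label. The two rewards are

$$r_\pm(s,a)=\tfrac12\pm(-1)^sn^{-4}a-n^{-11}(a-3n)^2.$$

Let $\mu_s$ be the mean label in state $s$, and let $Q=\sum_s\mathbf E_{\pi(\cdot|s)}(a-3n)^2\le98n^2$. In the notation of Appendix A, $J_\pm=J_0(1\pm n^{-4}(\mu_2-\mu_1)-n^{-11}Q)$. Taylor's theorem gives, uniformly over policies,

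$$f=2\phi(J_0)-(1+o(1))J_0^{1-\alpha}\big[\alpha n^{-8}(\mu_2-\mu_1)^2+2n^{-11}Q\big]. \tag{11}$$

The rewards are within $O(n^{-3})$ of $\frac12$, so the objective is $O(n^{-3})$-smooth in $\theta$. It is therefore nondecreasing along the iterates. Initially $\mu_1=\mu_2=0$. Thus (11) gives $(\mu_2-\mu_1)^2=O(1/n)$, and in particular

$$|\mu_1-\mu_2|\le1/10\qquad\text{at every iteration.} \tag{12}$$

Some policy has $\mu_1=\mu_2=3n$ and $Q=1$. A policy with $\mu_1\le2n$ has $Q\ge n^2$, so its gap is $\Omega(n^{-9})$. Let $K^*$ be the first iteration with $\mu_1>2n$. We may assume that $K^*$ is finite, and must show that $K^*\ge n^{1.9^n}$.

### G.2 The Shape of the Policy

Fix a state $s$, and put $\eta_s=\eta/B_s$. Actions with the same label keep a common logit $\theta_a$. Let $u_a=e^{-\theta_a}$ and $Z=\sum_ae^{\theta_a}$, summing over labels. Label $a$ has probability $\pi_a=1/(Zu_a)$, and $\prod_au_a=1$.

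By (3), the increment of $\theta_a$ is $\eta_s\pi_aA_a$, where $A_a=J_0(R(s,a)-\sum_{a'}\pi_{a'}R(s,a'))$. By (12), the two weights in $R$ differ by $O(n^{-4})$. Hence $|A_a|=O(n^{-7})$. Moreover, $A_a$ is a quadratic in $a$ with leading coefficient $-\tau_k=-\Theta(n^{-11})$ and vertex in $[-n^4,n^4]$. We have

$$u_a^{k+1}-u_a^k=-\frac{\eta_s}{Z_k}\big(A_a+O(n^{-13})\big).$$

In this appendix, define the clock by $c_k=\sum_{i<k}\tau_i\eta_s/Z_i$. Summing the increments gives, for $k\ge1$,

$$u_a^k=C_k+c_k\big[(a-z_k)^2+e_a^k\big],\qquad|e_a^k|\le1/10. \tag{13}$$

Here $C_k$ does not depend on $a$, and $z_k$ is the average of the earlier vertices, weighted by the clock increments. We use four consequences.

- **(F1)** If $c_k\ge n^{-3}$, then $|z_{k+1}-z_k|\le2n^4(c_{k+1}-c_k)/c_k\le n^{-3}\eta_s/Z_k\le n^{-2}$.
- **(F2)** Order the labels by their distances $D_1\le D_2\le\cdots$ from $z$, and let $u_{(j)}$ be the corresponding values. Each $D_j$ is 1-Lipschitz in $z$. Also $D_j\ge j-1$ and $D_3\ge D_1+2$. By (13), $u_{(j)}-u_{(1)}$ is within $c/5$ of $c(D_j^2-D_1^2)$.
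- **(F3)** By (F2), $u_{(j)}\ge c$ for $j\ge3$. There are at least $4n$ labels and $\prod_{j\ge3}u_{(j)}=1/(u_{(1)}u_{(2)})\le Z^2$. Hence $c\le Z^{0.01}$.
- **(F4)** If $z\le n+2$, then $\mu_s\le n+3$. Indeed, by (13), each label $a>n+3$ is no more likely than its reflection $2(n+3)-a$.

### G.3 One Step of the Recursion

A *$(v,T)$-stall* is an interval of at least $T/\eta$ consecutive iterations before $K^*$ in which $\mu_1$ and $\mu_2$ are both within $1/5$ of the integer $v$.

**Lemma 6.** Let $0\le v<n$, and let $s$ be the state that has label $v+1$. If there is a $(v,T)$-stall with $T\ge n^{62}B_s$, then there is a $(v+1,\ n^{-36}T^{1.98}/B_s)$-stall.

*Proof.* All quantities refer to state $s$.

**Step 1: $Z$ becomes large.** Let $\bar Z$ be the maximum of $Z$ over the stall, attained at iteration $k$. At the last iteration of the stall, $c\ge n^{-12}T/(B_s\bar Z)$. By (F3),

$$\bar Z^{1.01}\ge n^{-12}T/B_s. \tag{14}$$

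In particular $\bar Z\ge n^{10}$.

**Step 2: the tie at iteration $k$.** The mean is within $1/5$ of $v$, which is not a label of this state. So each side of $v$ has probability at least $1/(10n)$. Hence there are labels $a\le v-1$ and $a'\ge v+1$ with

$$u_a,u_{a'}\le50n^2/\bar Z\le n^{-7}.$$

Subtracting their expressions in (13) gives $c|a+a'-2z|\le n^{-7}/2+c/10$. Substituting back, every label has $u\le O(n^{-6})+O(n^2)c$. Some $u$ is at least 1, so $c\ge n^{-3}$.

By (F3), $a$ and $a'$ are then the two labels nearest $z$. They must be $v-1$ and $v+1$, and $|z-v|\le1/10$. Now $D_1\ge0.9$ and $u_{(1)}\le c/2$, so (F2) gives $u_{(j)}\le cD_j^2$. Therefore, at iteration $k$,

$$\prod_{j\ge3}cD_j^2\ge\frac1{u_au_{a'}}\ge\frac{\bar Z^2}{2500n^4}. \tag{15}$$

**Step 3: the crossing.** By (12) and (F4), $z>n+2$ at iteration $K^*$. Let $k_2\le K^*$ be the first iteration after $k$ with $z>v+\frac32$. Let $k_1\in[k,k_2)$ be the last with $z<v+\frac12$.

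Consider an iteration strictly between $k_1$ and $k_2$. There $D_1\le\frac12$ and $D_2\ge\frac32$. By (F2), $u_{(2)}\ge c$, and $u_{(j)}\ge c(D_j^2-\frac12)$ for $j\ge3$.

Since iteration $k$, the clock has not decreased and $z$ has changed by at most 2. So each $D_j$ with $j\ge3$ is at least $\frac{j-1}{j+1}$ times its value at iteration $k$. Using (15),

$$Z\ge\prod_{j\ge2}u_{(j)}\ge n^{-3}\cdot\frac12\cdot\prod_{j=3}^{4n+1}\Big(\frac{j-1}{j+1}\Big)^2\cdot\frac{\bar Z^2}{2500n^4}\ge n^{-12}\bar Z^2,$$

because the middle product telescopes to $\Omega(n^{-4})$.

Each label other than $v+1$ thus has probability at most $1/(cZ)\le n^{-5}$. Hence $|\mu_s-v-1|\le1/10$, and by (12) these iterations form a stall at $v+1$.

By (F1), $z$ travels at least $1/2$ over these iterations, in steps of at most $n^{-3}\eta_s/Z$. So there are at least $n^{-12}\bar Z^2/\eta_s$ of them. By (14), this number is at least $n^{-36}T^{1.98}/(B_s\eta)$. ∎

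### G.4 Completing the Proof

For $k\le n^{100}/\eta$, the logits of state 2 have absolute value at most $n^{-6}$, so $|\mu_2|\le1/10$. With (12), this gives a $(0,n^{100})$-stall.

Since $B_1=1$, Lemma 6 gives a $(1,n^{162})$-stall. Each later application takes an exponent $t=\log_nT$ to at least $1.98t-136$. By induction, for $1\le v\le n$ there is a $(v,T)$-stall with

$$\log_nT\ge139+23\cdot1.98^{v-1}.$$

Taking $v=n$ and using $\eta\le n$ gives $K^*\ge n^{1.9^n}$. ∎

## Appendix H. Proof for Proposition 1

(a) Let $a^*(s)$ be a best action in state $s$. Its advantage is nonnegative and maximal. By (3), if it is a most likely action, its logit receives the largest increment. Induction gives $\pi^k(a^*(s)|s)\ge1/|\mathcal A|$. With $J^*=\max_\pi J^\pi$,

$$\sum_s\frac{\partial f}{\partial\theta_{s,a^*(s)}}\ge\frac{f'(J)(J^*-J)}{|\mathcal A|}\ge\frac{\mathrm{gap}}{|\mathcal A|}.$$

The objective is $O(1)$-smooth. A small constant step therefore reduces the gap by $\Omega(\mathrm{gap}^2/(|\mathcal S||\mathcal A|^2))$, which gives the claim.

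(b) Write the logit increments as $\eta\pi_aA_a$, where $A_a=O(M)$. With $u_a=e^{-\theta_a}$ and $Z=\sum_ae^{\theta_a}$, the increment of $u_a$ is $-\frac\eta Z(A_a+O(\eta M^2))$. For an optimal policy $\pi^*$, concavity gives $\sum_a\pi^*_aA_a\ge\mathrm{gap}$.

Take $\eta$ to be a small multiple of $\epsilon/M^2$. While the gap exceeds $\epsilon$, the positive quantity $\sum_a\pi_a^*u_a$, initially 1, falls by at least $\eta\epsilon/(2Z)$ per iteration. Over this period $\sum_k\eta/Z_k\le2/\epsilon$, so every $u_a$ is $O(M/\epsilon)$. Since $\prod_au_a=1$, we get $Z\le|\mathcal A|\,O(M/\epsilon)^{|\mathcal A|-1}$. The period has at most $2\max_kZ_k/(\eta\epsilon)$ iterations. ∎

## Appendix I. Further Discussion on the Assumptions

- (A1) holds by construction. For (A2), the softmax score has norm at most $\sqrt2$ and is 1-Lipschitz.
- All true and estimated returns are at least $1/4$. Replace $\phi$ below $1/4$ by its second-order Taylor polynomial at $1/4$. No iterate or gap changes, and (A3) and (A4) hold, with Lipschitz constant $\alpha4^{\alpha+1}$.
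- The estimator in (A5) uses the inner sum over $t'\ge t$, so its norm is $O(M)$.
- For (A7), the softmax scores fit the scalarized advantage exactly. Every state-action pair has positive probability, so every least-squares minimizer has zero residual at every pair. Thus $\epsilon_{bias}=0$.
- The iterates stay in the subspace where the logits of each state sum to zero. On this subspace the Fisher matrix is positive definite at every $\theta$. In Theorem 1 its least eigenvalue at $\theta^0$ is $\min_s\rho(s)/4\ge n^{-67}$. So (A6) cannot be weakened to positive definiteness everywhere together with an inverse polynomial bound at initialization.
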